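# Reusing Minibatches Gives log log(1/ε) Sample Complexity for Locally Minimizing Sharp Weakly Convex Functions, Unless the Solution Set has Large Dimension

Claude

*Autonomous unpublished manuscript*

## 1 Literature Review

| Result | Solution set | Samples | Oracle calls |
|---|---|---|---|
| Geometric step decay [1] | Any | $\kappa^2\delta^{-2}\Lambda^3$ | One per sample |
| High-probability restarts [1, 2] | Any | $\kappa^2\Lambda\log(\Lambda/\delta)$ | One per sample |
| **Theorem 1** | Dimension $k$ | $(k+1)\kappa^2\log(d\Lambda/\delta)$ | $\kappa^2(\Lambda+\log(d/\delta))$ |
| **Theorem 2** (lower bound) | One point | $\kappa^2(\min\{\Lambda,\log(d\Lambda)\}+\log(1/\delta))$ | Unlimited |
| **Theorem 3** (lower bound)$^\dagger$ | Affine, dimension $\le k$ | $\kappa^2\min\{k^{1/7},\Lambda/\log\Lambda\}$ | At most $Q$ |

Table 1: Stochastic optimization with sharpness in $\mathbb R^d$, up to absolute constants. Here $\kappa=L/\mu$, $\Lambda=\log(R/\varepsilon)$, $R$ bounds the initial distance and $\delta$ is the failure probability. For $\lambda$-weakly convex objectives the upper bounds need $R\lesssim\mu/\lambda$. Reference [2] treats convex objectives with bounded subgradients. The lower bounds take $\kappa\ge6$ and $\delta\le1/8$.

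$\dagger$: for large $k$ and $\Lambda$, in dimension $d\ge\Lambda^{100}Q$.

Restarted methods draw new samples at every stage, so they use at least of order $\log(1/\varepsilon)$ samples. The note [3], which builds on the minibatch method of [4], asks how closely a stochastic restart can approach the deterministic $\log\log(1/\varepsilon)$ rate, and at what total sample cost. Its schedules shorten the outer loop, but its sample bounds remain of order $\Lambda^3$ or more.

We show that the sample complexity itself is $\Theta(\log\log(1/\varepsilon))$ when the other parameters are fixed. Only the expected objective has to be sharp and weakly convex. The stochastic subgradients need a second moment and no regularity in $x$. For a unique minimizer our bounds match in $d$, $\kappa$, $\varepsilon$ and $\delta$ simultaneously. In general, the minibatches have to be replaced at most once for each dimension of the solution set.

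A polynomial cost in that dimension is necessary for algorithms making far fewer than $d$ oracle calls. Two convex problems with the same $d$ and $\kappa$ can therefore differ exponentially in sample complexity because one has a unique minimizer and the other does not.

Sample averages can identify sharp solutions exactly when the individual losses have additional structure [5, 6]. Theorem 2 rules this out under our assumptions. General methods for adaptive data analysis [7] need no such structure, but they pay the square root of the number of queries, which is still polynomial in $\Lambda$.

Several ingredients come from earlier work. Randomly rounding or perturbing an accurate answer so that randomness can be reused is due to Saks and Zhou [8]; see also [9] and, in optimization, [10]. That argument needs a fixed target for each subproblem, and our upper bound for $k=0$ is an application of it. A general solution set provides no such target. We replace it by the agreement of two minibatches, and use each disagreement to remove a dimension. The backtracking in Section 3.1 follows noisy search [11]. Theorem 3 combines the idea of tracing samples from queries [14] with secret sharing by monotone formulas [15, 16].

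## 2 Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$, with optimal value $f^*$ and nonempty solution set $\mathcal X^*$. The main example is $f(x)=\mathbb E_\xi[f(x,\xi)]$. We write $B(x,r)$ for the closed Euclidean ball.

**Assumption 1.** We can draw i.i.d. samples $\xi$. One oracle call returns $G(x,\xi)$ for a chosen point $x$ and a previously drawn sample $\xi$, where $G$ is measurable. There is no other access to $f$.

**Assumption 2.** The function $f+\frac\lambda2\|\cdot\|^2$ is convex, where $\lambda\ge0$.

Let $\mathcal T:=\{x:\operatorname{dist}(x,\mathcal X^*)\le\mu/\lambda\}$, with $\mu>0$ as in the next assumption. For $\lambda=0$ this is all of $\mathbb R^d$.

**Assumption 3.** For all $x\in\mathcal T$,
$$f(x)-f^*\ge\mu\operatorname{dist}(x,\mathcal X^*).$$

**Assumption 4.** For some $L\ge\mu$ and all $x\in\mathcal T$,
$$\mathbb E[G(x,\xi)]\in\partial f(x),\qquad \mathbb E\|G(x,\xi)\|^2\le L^2 .$$

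The convex one-sided models $f_x(\cdot,\xi)$ of [1] supply such an oracle through their least-norm subgradient at $x$. Two-sided accuracy is not needed. If $f$ is globally $L$-Lipschitz and Assumption 4 holds everywhere, a closed convex constraint $\mathcal X$ can be handled by adding $2L\operatorname{dist}(\cdot,\mathcal X)$ to $f$.

An algorithm is given $\mu,L,\lambda,R$ and a point $x_0$ with $\operatorname{dist}(x_0,\mathcal X^*)\le R$. It succeeds if its output is within $\varepsilon$ of $\mathcal X^*$. Throughout, $\varepsilon\le R/8$, $\kappa:=L/\mu$ and $\Lambda:=\log(R/\varepsilon)$.

Let $\operatorname{Tan}(p)$ be the tangent cone to $\mathcal X^*$ at $p$, consisting of all limits of $(q_i-p)/t_i$ with $q_i\in\mathcal X^*$ and $t_i\downarrow0$. Define
$$k:=\max_{p\in\mathcal X^*}\dim\operatorname{span}\operatorname{Tan}(p).$$
This is the usual dimension when $\mathcal X^*$ is a convex set or a smooth manifold. It is zero when the minimizers are isolated.

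## 3 Weakly Convex Optimization

The algorithm works inside an affine subspace $H$, initially $\mathbb R^d$. Put
$$\mathcal X_H:=\mathcal X^*\cap H,\qquad \mu_H:=\mu\left(1+\tfrac1{2d}\right)^{-\operatorname{codim}H}\ge\mu/2 .$$
A state $(x,r,H)$ with $x\in H$ is **valid** if $\lambda r\le\mu/100$, $\operatorname{dist}(x,\mathcal X_H)\le r$ and
$$f(z)-f^*\ge\mu_H\operatorname{dist}(z,\mathcal X_H)\qquad\forall z\in H\cap B(x,5r).\tag{1}$$
In particular, $(x_0,R,\mathbb R^d)$ is valid whenever $\lambda R\le\mu/100$.

### 3.1 Restarting Strategy with Backtracking

A **stage** with center $z\in H$ and radius $\rho$ applies the projected stochastic subgradient method to the convex problem
$$\min_{y\in H\cap B(z,\rho)}\ \psi(y):=f(y)+\frac\lambda2\|y-z\|^2+\frac\mu8\|y-z\| .$$
It starts at $z$, takes $K:=\lceil(8\cdot10^4\kappa)^2\rceil$ steps of size $\rho/(2L\sqrt K)$, and returns the average iterate $y$. We call the stage **accurate** if $\psi(y)$ exceeds the constrained minimum by at most $\mu\rho/400$.

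**Lemma 1** *Let $(x,r,H)$ be valid and $B(z,\rho)\subset B(x,4r)$. With fresh samples, the stage is accurate with probability at least $0.99$. An accurate stage satisfies:*

*(a) if $\operatorname{dist}(z,\mathcal X_H)\le\rho/4$, then $\|y-z\|\le\rho/2$;*

*(b) if $\|y-z\|\le\rho/2$, then $\operatorname{dist}(y,\mathcal X_H)\le\rho/100$.*

**Proof** We have $\lambda\rho\le\mu/25$, so the stochastic subgradients of $\psi$ have second moment at most $4L^2$. The standard bound for the averaged method [12] gives expected error at most $2L\rho/\sqrt K$. Markov's inequality proves the first claim.

For (a), comparison with the point of $\mathcal X_H$ nearest to $z$ gives
$$\frac\mu8\|y-z\|\le\psi(y)-f^*\le\frac{\lambda\rho^2}{32}+\frac{\mu\rho}{32}+\frac{\mu\rho}{400}\le\frac{\mu\rho}{16}.$$

For (b), let $p\in\mathcal X_H$ be nearest to $y$ and put $D:=\|y-p\|\le5r$. By (1),
$$\psi(y)-\psi(p)\ge\frac\mu2D-\frac\mu8D-\frac\lambda2D(D+\rho)\ge\frac\mu4D .$$
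Move from $y$ towards $p$ by the distance $s:=\min\{D,\rho/2\}$. The resulting point is feasible, and by convexity $\psi$ decreases by at least $\mu s/4$. Accuracy forces $s\le\rho/100$, and hence $D\le\rho/100$. □

We now chain $T$ stages and allow the chain to retreat. Let $S$ be an ordered minibatch of $KT$ samples, and let $\rho_j:=4r2^{-j}$.

**Procedure** $\mathtt{Zoom}(x,r,H;S)$. Keep a stack $z_0,\ldots,z_j$, initially containing only $z_0=x$. Repeat the following $T$ times, each time using the next $K$ samples of $S$.

1. Run a stage with center $z_j$ and radius $\rho_j$, obtaining $y$.
2. If $\|y-z_j\|\le\rho_j/2$, push $z_{j+1}:=y$. Otherwise pop $z_j$, unless $j=0$.

Return the top of the stack.

**Lemma 2** *The output always lies in $H\cap B(x,4r)$. If $(x,r,H)$ is valid and independent of $S$, then with probability at least $1-e^{-T/8}$ the output is within $5r2^{-T/2}$ of $\mathcal X_H$.*

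**Proof** The balls $B(z_j,\rho_j)$ on the stack are nested. This proves the first claim and shows that Lemma 1 applies to every stage. Let $F$ be the number of inaccurate stages. The Chernoff bound gives
$$\mathbb P(F\ge T/10)\le(e/10)^{T/10}\le e^{-T/8}.$$

Call $z_j$ good if $\operatorname{dist}(z_j,\mathcal X_H)\le\rho_j/4$, and bad otherwise. The root is good. By Lemma 1, an accurate stage either pushes a good point or pops a bad one. Only inaccurate stages create bad points, so at most $F$ accurate stages pop.

Thus at least $T-2F$ good points are pushed and at most $2F$ points are popped. If $F<T/10$, the final stack contains a good point $z_j$ with $j\ge T-4F\ge T/2$. The output lies in $B(z_j,\rho_j)$, so its distance to $\mathcal X_H$ is at most $5\rho_j/4\le5r2^{-T/2}$. □

### 3.2 Cutting the Solution Set

Two accurate outputs that lie far apart reveal a direction along the solution set. That direction can be removed with almost no loss of sharpness.

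**Lemma 3** *Let $0<\theta\le1/(1000d)$, and let $(x,r,H)$ be valid with $\lambda r\le\theta^4\mu/100$. Suppose that $y,y'\in H\cap B(x,4r)$ are within $\theta^4r$ of $\mathcal X_H$ and that $\ell:=\|y-y'\|\ge\theta^2r$. Define*
$$w:=\frac{y-y'}\ell,\qquad x^+:=\frac{y+y'}2,\qquad r^+:=\theta^3r,\qquad H^+:=\{z\in H:\langle w,z-x^+\rangle=0\}.\tag{2}$$
*Then $(x^+,r^+,H^+)$ is valid and $B(x^+,5r^+)\subset B(x,5r)$.*

**Proof** The inclusion is immediate. Note that $r^+\le\theta\ell$ and $\ell\le8r$. Write $D(z):=\operatorname{dist}(z,\mathcal X_H)$, and let $p,p'\in\mathcal X_H$ be nearest to $y,y'$. Weak convexity gives
$$f\left(\tfrac{p+p'}2\right)-f^*\le\tfrac\lambda8(9r)^2.$$
By (1), the midpoint of $p,p'$ is within $\theta^4r$ of $\mathcal X_H$. Therefore $D(x^+)\le2\theta^4r\le r^+/2$.

We claim that for every $z\in H^+\cap B(x^+,20r^+)$ there is $z'\in H^+$ with
$$\|z'-z\|\le(1+126\theta)D(z),\qquad D(z')\le\theta D(z).\tag{3}$$

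Let $q\in\mathcal X_H$ be nearest to $z$. Then $D(z)\le21r^+$ and $\|q-x^+\|\le41r^+$. Put $a:=\langle w,q-x^+\rangle$, so that $|a|\le D(z)$. Exchanging $y$ and $y'$ if necessary, assume $a\le0$. We have
$$p-q=\tfrac\ell2w+u,\qquad\|u\|\le42\theta\ell .$$
In particular $\langle w,p-q\rangle\ge\ell/3$ and $\|p-q\|\le\ell$. Hence the segment $[q,p]$ meets $H^+$ at
$$z':=q+s(p-q),\qquad s:=\frac{|a|}{\langle w,p-q\rangle}\le\frac{3D(z)}\ell\le1 .$$

Let $P$ be the projection onto $w^\perp$. Then $z'-z=P(q-z)+sPu$, which gives the first inequality in (3). By weak convexity,
$$f(z')-f^*\le\tfrac\lambda2s\|p-q\|^2\le12\lambda rD(z).$$
Since $[q,p]\subset H\cap B(x,5r)$, the second inequality follows from (1).

Now start from any $z\in H^+\cap B(x^+,5r^+)$ and iterate (3). The total displacement is at most
$$\frac{1+126\theta}{1-\theta}D(z)\le\left(1+\frac1{2d}\right)D(z)\le9r^+ .$$
The iterates therefore stay in $B(x^+,20r^+)$ and converge to a point of $\mathcal X_{H^+}$. We conclude that
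$$\operatorname{dist}(z,\mathcal X_{H^+})\le\left(1+\tfrac1{2d}\right)D(z).$$
This proves (1) for the new state. Taking $z=x^+$ proves its distance bound. □

### 3.3 Restarting Strategy with Two Fixed Minibatches

Set
$$\theta:=\frac{\delta}{1000\,d\Lambda},\qquad T:=\lceil20\log(1/\theta)\rceil,\qquad m:=KT .$$
By Lemma 2, a run of $\mathtt{Zoom}$ from a valid state, with an independent minibatch of size $m$, ends within $\theta^4r$ of $\mathcal X_H$ except with probability at most $\theta$.

**Algorithm.** Compute $x:=\mathtt{Zoom}(x_0,R,\mathbb R^d;S_0)$ with a first minibatch $S_0$. Set $r:=\theta^4R$ and $H:=\mathbb R^d$, and draw two more minibatches $S,S'$. While $r>\varepsilon$, perform the following round.

1. Compute $y:=\mathtt{Zoom}(x,r,H;S)$ and $y':=\mathtt{Zoom}(x,r,H;S')$.
2. In fixed orthonormal coordinates on $H$, take a cubic grid of side $\theta r/\sqrt d$ with a new uniform random shift.
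3. If $y$ and $y'$ lie in the same cell, move $x$ to its center and replace $r$ by $\theta r$. **Keep both minibatches.**
4. Otherwise **cut**: replace the state by (2) and draw new minibatches $S,S'$.

Return $x$. The algorithm does not need to know $k$.

**Theorem 1** *Suppose that Assumptions 1–4 hold, $\lambda R\le\mu/100$ and $\delta\in(0,1)$. The algorithm makes $\mathcal O(\kappa^2(\Lambda+\log(d/\delta)))$ oracle calls. With probability at least $1-\delta$, it succeeds and draws at most*
$$(2k+3)m=\mathcal O\left((k+1)\frac{L^2}{\mu^2}\left[\log d+\log\log\frac R\varepsilon+\log\frac1\delta\right]\right)$$
*samples.*

**Proof** Every round multiplies $r$ by at most $\theta$. There are therefore at most $\Lambda/\log(1/\theta)\le\Lambda$ rounds, each making $2m$ calls. This gives the bound on calls.

*Reuse of the minibatches.* A phase is a maximal sequence of rounds using the same pair $S,S'$. Each cut lowers $\dim H$, so there are at most $d+1$ phases. Fix a phase, and condition on everything before it and on its grid shifts.

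Let $x_0^S,x_1^S,\ldots$ be the centers obtained from the initial state of the phase by repeatedly running $\mathtt{Zoom}$ with $S$ alone and rounding, without ever cutting. Define $x_i^{S'}$ in the same way. Up to and including the last round of the phase, the actual center at the start of round $i$ satisfies
$$x_i=x_i^S=x_i^{S'} .$$

The point $x_i^{S'}$ is independent of $S$. Hence the event that its state is valid and $\mathtt{Zoom}$ with $S$ is inaccurate there has probability at most $\theta$. The same holds with $S$ and $S'$ exchanged. These events contain every failure of an actual run from a valid state, so we never need to condition on agreement.

A union bound now shows that, except with probability $\theta+2(d+1)\Lambda\theta$, every run from a valid state ends within $\theta^4r$ of $\mathcal X_H$.

*Validity.* In each round the grid shift is independent of $y,y'$. If $\|y-y'\|<\theta^2r$, the grid separates them with probability at most
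$$\frac{\sqrt d\,\theta^2r}{\theta r/\sqrt d}=d\theta .$$
We exclude these events as well. The total excluded probability is at most $6d\Lambda\theta<\delta$.

On the remaining event, the state after the first run is valid. In Step 3 the new center is within $\theta^4r+\theta r/2\le\theta r$ of $\mathcal X_H$. Its ball $B(x,5r)$ lies inside the previous one, so (1) is inherited. In Step 4, Lemma 3 applies. By induction all states are valid and their balls $B(x,5r)$ are nested. In particular the algorithm succeeds.

*Number of cuts.* For $p,q\in\mathcal X^*$ and small $t>0$, sharpness and weak convexity give
$$\operatorname{dist}(p+t(q-p),\mathcal X^*)\le\frac{\lambda t}{2\mu}\|q-p\|^2.$$
Dividing by $t$ and passing to a convergent subsequence yields
$$\operatorname{dist}(q-p,\operatorname{Tan}(p))\le\frac\lambda{2\mu}\|q-p\|^2.\tag{4}$$

Suppose that $k+1$ cuts occur. Their directions $w_1,\ldots,w_{k+1}$ are orthonormal, because each lies in the subspace left by the earlier cuts. Choose $\bar p\in\mathcal X^*$ in the ball of the state following the last of these cuts.

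For cut $i$, let $p_i$ and $\ell_i$ be the point $p$ and the length $\ell$ in the proof of Lemma 3. Since the balls are nested,
$$\left\|p_i-\bar p-\tfrac{\ell_i}2w_i\right\|\le6\theta\ell_i.$$
By (4), the vector $p_i-\bar p$ is within $\theta\ell_i$ of $\operatorname{Tan}(\bar p)$. Thus each $w_i$ is within $14\theta$ of $\operatorname{span}\operatorname{Tan}(\bar p)$. If $\Pi$ is the projection onto this span, then
$$k\ge\operatorname{tr}\Pi\ge\sum_{i=1}^{k+1}\|\Pi w_i\|^2\ge(k+1)(1-196\theta^2)>k,$$
where the last inequality uses $k+1\le d$. This is a contradiction. So there are at most $k$ cuts and at most $2k+3$ minibatches. □

**Remark 1** Solving for $\varepsilon$, a budget of $n$ samples reaches the accuracy
$$\varepsilon=R\exp\left(-\frac\delta d\exp\frac{cn}{(k+1)\kappa^2}\right)$$
once this is at most $R/8$, where $c>0$ is absolute. This is the doubly exponential growth function that [3] recovers only as the batchsize tends to infinity. Here it is measured in samples. In oracle calls the convergence is linear.

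**Remark 2** This subsection uses $\mathtt{Zoom}$ only through Lemma 2. Any proximal point or prox-linear routine with the same guarantee can take its place.

## 4 Optimal Sample Complexity

All objectives in this section are convex, and $x_0=0$. An algorithm with a budget of $n$ samples may be assumed to draw them at the start. We use random instances, so a lower bound on the average failure probability also holds for some fixed instance.

### 4.1 Unique Minimizer

**Theorem 2** *Let $\kappa\ge6$ and $\delta\le1/8$. Suppose that a randomized algorithm with $n$ samples and unlimited oracle calls succeeds with probability at least $1-\delta$ on every convex instance of Assumptions 1–4 in $\mathbb R^d$ with a unique minimizer. Then, for an absolute $c>0$,*
$$n\ge c\kappa^2\left[\min\{\Lambda,\log(d\Lambda)\}+\log(1/\delta)\right].$$
*This order is attained.*

**Proof** For the upper bound, use either Theorem 1 with $k=0$, stopping if a cut occurs, or a single run of $\mathtt{Zoom}$ with $T=\mathcal O(\Lambda+\log(1/\delta))$.

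For the lower bound, we construct unbiased oracles $G_0$ with $\|G_0\|\le4\mu$. Each sample is independently declared active with probability $p:=16/\kappa^2\le1/2$. We set $G:=G_0/p$ for an active sample and $G:=0$ otherwise. Assumption 4 then holds.

**Dependence on the confidence.** Take $f(x)=\mu\|x-x^*\|$ with $x^*=\pm Re_1$ at random, and let $G_0$ be an exact subgradient. With probability $(1-p)^n\ge4^{-np}$ no sample is active, and then the algorithm fails with probability at least $1/2$. Hence
$$np\ge\log_4(1/(2\delta))\ge1.\tag{5}$$

In the next two constructions an active sample carries independent uniform bits $\xi_j$, and there are $h$ relevant positions. Position $j$ is **missed** if $\xi_j=0$ in every active sample. We will show that a missed position forces failure with probability at least $1/2$.

With probability at least $3/4$ there are at most $4np$ active samples. If $2^{4np}\le h$, some position is therefore missed with probability at least $\frac34(1-e^{-1})$, and the failure probability exceeds $1/8$. Consequently
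$$4np>\log_2h.\tag{6}$$

**Dependence on the dimension.** Let $h:=\min\{d,\lfloor R^2/(4\varepsilon^2)\rfloor\}$. Choose the first $h$ coordinates of $x^*$ independently from $\{\pm R/\sqrt h\}$, and set the others to zero. As in [13], use the masked loss $2\mu\|\xi\odot(x-x^*)\|$, where $\odot$ is the coordinatewise product. Let $G_0$ be its least-norm subgradient.

By Jensen's inequality the expected loss is at least $\mu\|x-x^*\|$. A successful output determines all $h$ signs, whereas the answers are independent of the sign at a missed position. So (6) applies.

**Dependence on the accuracy.** First let $d=1$ and $h:=\lfloor\log_2(R/\varepsilon)\rfloor-1$. Split $[-R,R)$ into a binary tree of half-open intervals of depth $h$. The leaf centers are at least $4\varepsilon$ apart. Assign points outside $[-R,R)$ to the nearest extreme leaf and its ancestors.

Every internal node independently chooses a preferred child. Let $z_v$ be the leaf center reached from node $v$ by following the preferences, and put $f(x):=\mu|x-z_{\rm root}|$.

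For $x\in v$ we define $g_v(x,\xi)$ recursively. At a leaf, $g_v:=\operatorname{sign}(x-z_v)$. If $v$ has depth $j-1$ and $x$ belongs to its child $u$, then
$$g_v(x,\xi):=\begin{cases}2s_u-\operatorname{sign}(x-z_u),&\text{if }\xi_j=1\text{ and }u\text{ is not preferred},\\ g_u(x,\xi),&\text{otherwise.}\end{cases}$$
Here $s_u=1$ for a right child and $s_u=-1$ for a left child. When $u$ is not preferred, $s_u=\operatorname{sign}(x-z_v)$. Induction then gives $\mathbb E g_v=\operatorname{sign}(x-z_v)$ and $|g_v|\le3$. We take $G_0:=\mu g_{\rm root}$.

Suppose that position $j$ is missed, and reverse the preference of the node $v$ at depth $j-1$ on the preferred path from the root. No drawn sample reads this preference directly. It also affects no $z_u$ with $u$ non-preferred, since every node from the root down to $v$ lies on the preferred path.

The reversal therefore leaves every drawn function $G(\cdot,\xi)$ unchanged. It preserves the distribution of the instance and moves the minimizer by at least $4\varepsilon$. So (6) applies. For $d>1$, add $\mu\|(x_2,\ldots,x_d)\|$ to $f$ and its subgradient to $G_0$.

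Adding (5) to the two instances of (6) proves the theorem. □

### 4.2 Affine Solution Set

**Theorem 3** *There is an absolute constant $J_0$ with the following property. Let $J\ge J_0$ and $Q\ge1$ be integers, and let*
$$\kappa\ge6,\qquad d\ge J^{100}Q,\qquad\varepsilon\le RJ^{-15J}.$$
*Every randomized algorithm with at most $\kappa^2J/50$ samples and at most $Q$ oracle calls fails with probability at least $3/4$ on some instance of Assumptions 1–4. In this instance $f=\mu\operatorname{dist}(\cdot,\mathcal X^*)$, and $\mathcal X^*$ is an affine subspace of dimension at most $J^7$.*

In the construction, each answer leaves a small mark identifying its sample. Solving the problem at the $j$-th scale requires the marks of $j$ different samples. A sample whose mark is already present cannot help with the next scale.

By scaling, take $\mu=R=1$.

**The Solution Set**

Let $M:=2J$ and $N:=J^7$. Valiant [15] proved that majority on $s$ variables has a monotone AND/OR formula of size $\mathcal O(s^{5.3})$. Fixing some inputs gives formulas of size $\mathcal O(M^{5.3})$ for all threshold functions on $M$ variables.

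Read AND as series composition and OR as parallel composition. For each $j\le J$ this gives a multigraph with two terminals and edges labeled by $[M]$. The edges with labels in $I\subset[M]$ connect its terminals exactly when $|I|\ge j$. For large $J$, the disjoint union of these graphs has at most $N$ vertices and at most $N$ edges.

Let $A$ be the signed incidence matrix of the union. Let $\mathcal C_I$ be the space of edge vectors supported on labels in $I$. Let $b_j$ equal $1$ and $-1$ at the two terminals of graph $j$, and zero elsewhere. Put
$$b:=\sum_{j=1}^JN^{-2j}b_j.$$
We need two facts.

- **(F1)** Every $v\in A\mathcal C_I$ has a preimage $c\in\mathcal C_I$ with $\|c\|\le N\|v\|$. Indeed, routing $v$ along a spanning forest puts at most $\|v\|_1\le\sqrt N\|v\|$ on each edge.
- **(F2)** If $|I|<j\le J$ and $c\in\mathcal C_I$, then $\|Ac-b\|\ge N^{-2j-1/2}$. To see this, take the inner product with the indicator of the component of one terminal of graph $j$, using only edges with labels in $I$.

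Let $U$ be a uniformly random linear isometry from the direct sum of the vertex and edge spaces into $\mathbb R^d$. Define
$$\iota(c):=U(Ac,N^{-2}c),\qquad\mathcal X^*:=\{\iota(c):Ac=b\},\qquad V_I:=\iota(\mathcal C_I).$$
Then $\dim\mathcal X^*\le N$ and $\|\iota\|\le2\sqrt N$. By (F1), $\operatorname{dist}(0,\mathcal X^*)\le2\|b\|\le1$.

Let $P_I$ be the projection onto $V_I$, and write $P_Ix=\iota(c_I(x))$. We omit the subscript when $I=[M]$.

**The Oracle**

For $x\notin\mathcal X^*$, let $I=I(x)$ consist of the labels whose block of $c(x)$ has norm greater than $N^{-3}f(x)$. Call a label $i$ **useful** if $i\notin I$ or $|I|\ge J$. At least half of the labels are useful.

Put $j:=\min\{|I|+1,J\}$ and $b':=\sum_{l\le j}N^{-2l}b_l$. For a useful label $i$, let $a_i\in\mathcal C_{I\cup\{i\}}$ be the least-norm solution of
$$Aa_i=Ac_I(x)-b'.$$
It exists because $|I\cup\{i\}|\ge j$. Define
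$$\hat p_i:=\iota(c_I(x)-a_i),\qquad v_i(x):=\frac{M}{\#\{\text{useful labels}\}}\cdot\frac{x-\hat p_i}{\|x-\hat p_i\|},$$
with the convention $0/0=0$. Set $v_i(x):=0$ for the other labels, and $\bar v:=\frac1M\sum_iv_i$.

**Lemma 4** *For $x\notin\mathcal X^*$ we have $\|v_i(x)\|\le2$ and $\|\bar v(x)-\nabla f(x)\|\le18/N$. Moreover, $v_i(x)$ is determined by $x$, $i$, the set $I(x)$ and the restriction of $\iota$ to $\mathcal C_{I(x)\cup\{i\}}$.*

**Proof** The first and last claims follow from the definition. For the second, write $D:=f(x)$ and $\eta:=Ac_I(x)-b$. The choice of $I$ gives
$$\|Px-P_Ix\|\le2\sqrt N\sqrt M\,N^{-3}D\le D/N.$$
It follows that $\|\eta\|\le\operatorname{dist}(P_Ix,\mathcal X^*)\le2D$.

If $j=J$, then $b'=b$. Otherwise $|I|=j-1$, and (F2) gives
$$\|b-b'\|\le2N^{-2j-2}\le\|\eta\|/N.$$

Let $a$ be the least-norm solution of $Aa=\eta$ using all edges. The projection of $P_Ix$ onto $\mathcal X^*$ is $\iota(c_I(x)-a)$. By (F1), $\|a\|\le N\|\eta\|$ and $\|a_i\|\le2N\|\eta\|$. Therefore
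$$\|\iota(a-a_i)\|\le\|b-b'\|+N^{-2}\cdot3N\|\eta\|\le8D/N .$$

The points $x$ and $Px$ have the same projection onto $\mathcal X^*$, and projections are nonexpansive. So $\hat p_i$ is within $9D/N$ of the projection of $x$. Each unit vector in the definition of $v_i$ is then within $18/N$ of $\nabla f(x)$. Their average over the useful labels is $\bar v(x)$. □

Let $p:=5/\kappa^2$. For $x\notin\mathcal X^*$ the oracle is given by the following table. On $\mathcal X^*$ it returns zero.

| Sample $\xi$ | Probability | $G(x,\xi)$ |
|---|---|---|
| Label $i\in[M]$ | $p/M$ each | $v_i(x)/p$ |
| Correction | $p/J$ | $(J/p)(\nabla f(x)-\bar v(x))$ |
| Null | The remainder | $0$ |

The oracle is unbiased, and Lemma 4 gives
$$\mathbb E\|G(x,\xi)\|^2\le\frac4p+\frac Jp\left(\frac{18}N\right)^2\le\kappa^2.$$
Thus Assumptions 1–4 hold with $\lambda=0$.

**Proof of Theorem 3** Let $I_0$ be the set of labels drawn. The expected numbers of labeled samples and of corrections are at most $J/10$ and $1/10$. Hence, with probability at least $4/5$, we have $|I_0|<J$ and no correction is drawn. Condition on such samples, on the random choices of the algorithm, and on the restriction of $\iota$ to $\mathcal C_{I_0}$.

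Call a point $x$ **uninformed** if
$$\|Px-P_{I_0}x\|\le N^{-6}\operatorname{dist}(x,V_{I_0}).$$
For such a point, $\operatorname{dist}(x,V_{I_0})\le2\operatorname{dist}(x,V)\le2f(x)$. This has two consequences.

First, (F2) gives $N^{-2J-1/2}\le\operatorname{dist}(P_{I_0}x,\mathcal X^*)\le3f(x)$. For large $J$ this implies
$$f(x)>J^{-15J}\ge\varepsilon.\tag{7}$$

Second, the part of $c(x)$ on labels outside $I_0$ has norm at most
$$N^2\|Px-P_{I_0}x\|\le2N^{-4}f(x).$$
Hence
$$I(x)\subset I_0.\tag{8}$$

For each sequence $I_1,\ldots,I_Q$ of subsets of $I_0$, simulate the algorithm, answering its $t$-th call by the formula above with $I_t$ in place of $I(x)$. Every simulation depends only on the data on which we conditioned. Together the simulations produce at most $(Q+1)2^{JQ}$ fixed query and output points.

Under the conditioning, $V\cap V_{I_0}^\perp$ is a uniformly random subspace of $V_{I_0}^\perp$, of dimension at most $N$. For a uniform unit vector $u\in\mathbb R^s$ and a fixed unit vector $v$, we have $\mathbb P(|\langle u,v\rangle|>t)\le2e^{-st^2/2}$. Apply this with $t=N^{-13/2}$ to each vector of a random orthonormal basis of the subspace. The probability that some simulated point is not uninformed is at most
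$$(Q+1)2^{JQ}\cdot2N\exp\left(-\frac{d-N}{2N^{13}}\right)\le\frac1{20},$$
because $N^{13}=J^{91}$ and $d\ge J^{100}Q$.

Suppose that all simulated points are uninformed. By (7), (8) and induction on the calls, the actual run coincides with one of the simulations. Its output is then uninformed, so it fails by (7). The failure probability is at least $\frac45\cdot\frac{19}{20}>\frac34$. □

**Remark 3** Fix $\kappa\ge6$, $\delta\le1/8$ and $a\ge2$. Allow $Q=\lceil\Lambda^a\rceil$ calls in dimension $d=\lceil\Lambda^{100}Q\rceil$, and let $\varepsilon\to0$. With a unique minimizer, $\Theta(\log\Lambda)$ samples are necessary and sufficient. With an affine solution set, Theorem 3 with $J=\lfloor\Lambda/(15\log\Lambda)\rfloor$ requires $\Omega(\Lambda/\log\Lambda)$ samples. In the second case, drawing new samples at every stage, as in Lemma 2, is optimal up to a factor $\log\log(R/\varepsilon)$.

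**Remark 4** The exact power of $k$ remains open between $1/7$ and $1$. The oracle in Theorem 3 is an unbiased vector field and is not claimed to come from convex losses. That theorem also does not cover algorithms whose number of calls is comparable to the dimension.

[1] Davis, D., D. Drusvyatskiy, and V. Charisopoulos. "Stochastic algorithms with geometric step decay converge linearly on sharp functions." arXiv:1907.09547 (2019).

[2] Xu, Y., Q. Lin, and T. Yang. "Stochastic convex optimization: faster local growth implies faster global convergence." *ICML* (2017).

[3] "Stochastic Model-based Algorithm can be Accelerated by Minibatching for Sharp Functions." Manuscript (2021).

[4] Deng, Q., and W. Gao. "Minibatch and momentum model-based methods for stochastic weakly convex optimization." arXiv:2106.03034 (2021).

[5] Shapiro, A., T. Homem-de-Mello, and J. Kim. "Conditioning of convex piecewise linear stochastic programs." *Mathematical Programming* 94 (2002): 1–19.

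[6] Tian, L., and J. O. Royset. "Lipschitzian SLLNs for random functions." arXiv:2607.20411 (2026).

[7] Bassily, R., K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. "Algorithmic stability for adaptive data analysis." *STOC* (2016).

[8] Saks, M., and S. Zhou. "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$." *Journal of Computer and System Sciences* 58 (1999).

[9] Hoza, W. M., and A. R. Klivans. "Preserving randomness for adaptive algorithms." *RANDOM* (2018).

[10] Jin, Y., I. Karmarkar, A. Sidford, and J. Wang. "Reusing samples in variance reduction." *arXiv* (2025).

[11] Feige, U., P. Raghavan, D. Peleg, and E. Upfal. "Computing with noisy information." *SIAM Journal on Computing* 23 (1994).

[12] Nemirovski, A., A. Juditsky, G. Lan, and A. Shapiro. "Robust stochastic approximation approach to stochastic programming." *SIAM Journal on Optimization* 19 (2009).

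[13] Shalev-Shwartz, S., O. Shamir, N. Srebro, and K. Sridharan. "Stochastic convex optimization." *COLT* (2009).

[14] Steinke, T., and J. Ullman. "Interactive fingerprinting codes and the hardness of preventing false discovery." *COLT* (2015).

[15] Valiant, L. G. "Short monotone formulae for the majority function." *Journal of Algorithms* 5 (1984).

[16] Benaloh, J., and J. Leichter. "Generalized secret sharing and monotone functions." *CRYPTO* (1988).
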